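# The Price of Training Class Scores Separately in Adaptive Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many classifiers train one score for each class, using either that class alone or that class against the rest, and report the class with the largest score. One can instead choose the smoothing separately for each query point and each pair of classes. We show that the two designs differ by a power of the sample size. The class densities are bounded above and below on a cube, and the log odds of competing classes satisfy a margin condition and have unknown smoothness. A pairwise rule attains the standard rate, up to logarithms, at all smoothness levels in a given range. No classifier with separately trained scores attains it at two different levels, whatever learning algorithm produces the scores. This applies to class-by-class training with two or more classes, and to one-versus-rest training with three or more. We also determine exactly which worst-case rate exponents such classifiers can attain, allowing shared randomization. The lower bounds require the margin exponent to be one, or else to be less than one and at most the reciprocal of the largest smoothness. Finally, with three or more classes and spatially varying smoothness, a polynomial loss remains for local scores even after polynomially many bits of joint tuning.**

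***Index Terms*—Adaptation, bandwidth, Bayes risk, generative classifier, margin condition, nontransitive dice, one-versus-rest, pairwise classification.**

## I. Introduction

Let $(\mathbf X_1,C_1),\ldots,(\mathbf X_n,C_n)$ be independent observations from a $J$-class problem with priors $\pi_j$ and densities $f_j$, and put $p_j=\pi_jf_j$. Kernel discriminant analysis estimates each $p_j$ by smoothing the observations of Class $j$, and assigns $\mathbf x$ to the class with the largest estimate. It is one of many rules of the form

$$\delta(\mathbf x)=\arg\max_j S_j(\mathbf x), \tag{1}$$

where ties go to the smallest index. Let $U$ be a random seed, independent of the data and available to all the scores. We distinguish two ways of training them.

- In *class-by-class* training, $S_j(\mathbf x)$ is any measurable function of $\mathbf x$, $U$ and the observations of Class $j$.
- In *one-versus-rest* training, $S_j(\mathbf x)$ is any measurable function of $\mathbf x$, $U$, all the vectors $\mathbf X_i$ and the indicators $1\{C_i=j\}$.

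The second scheme contains the first, and it is no restriction when $J=2$. We therefore call (1) *separately trained* if it is class-by-class, or if $J\ge3$ and it is one-versus-rest. The scores may come from variable-bandwidth density estimates [1], from generative models of any size, or from binary learners that are each tuned by their own cross validation. They need not estimate anything.

There are long-standing doubts about this design. Vapnik [19] advised against estimating densities in order to classify. Hall and Wand [11] and Hall and Kang [10] chose the bandwidths of two classes jointly. Friedman [7] and Ghosh, Chaudhuri and Sengupta [9] argued that the right smoothing for a class depends on its rival. Ghosh [8] let it depend on the query point as well. He chose the bandwidth from a test statistic comparing two classes at that point, and combined the comparisons by voting. He argued that adaptive density estimates are no substitute for such a method, and supported this with benchmark data. On the other side, Rifkin and Klautau [16] maintained that one-versus-rest is as accurate as its competitors once the binary learners are well tuned.

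Experiments cannot tell whether a failure is due to the particular learners or to the form (1). The theoretical comparisons of Ng and Jordan [15] and of Daniely, Sabato and Shalev-Shwartz [6] concern specified parametric or linear models. Work on adaptation in distributed estimation [4], [17] is closer in spirit, but it limits the number of bits communicated. Here a score is a real number of unlimited precision, and the only restriction is that the scores are compared. To our knowledge, no lower bound on adaptation was available for arbitrary scores.

In this article we give such a bound and show that its exponents are exact. When the smoothness is known, separate training costs at most logarithmic factors. When it is unknown, the cost is polynomial, whereas pairwise case-specific smoothing loses only a logarithm. Section II describes the pairwise rule. Section III contains the main results, and Section IV allows joint tuning. Proofs are given in the Appendix.

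## II. Case-Specific Smoothing for Pairs of Classes

The measurement space is $[0,1]^d$. The *regret* of a classifier is its expected misclassification rate minus the Bayes risk,

$$\Delta(\delta)=E\int\{\max_jp_j(\mathbf x)-p_{\delta(\mathbf x)}(\mathbf x)\}\,d\mathbf x .$$

Fix $0<\beta_0<\beta_1$, a margin exponent $\alpha\in[0,1]$ and a constant $\Lambda>1$. Write $\gamma_{ij}=\log(p_i/p_j)$. Let $\Pi$ be the space of polynomials of degree at most $\lceil\beta_1\rceil-1$, and for a cube $Q$ put

$$e(\gamma,Q)=\inf_{q\in\Pi}\sup_Q|\gamma-q|.$$

We call $\gamma$ *$\beta$-smooth* if $e(\gamma,Q)\le\Lambda h^\beta$ for every cube $Q\subset[0,1]^d$ of side $h$. Hölder functions of order $\beta\le\beta_1$ have this property for a suitable $\Lambda$. For $\beta\in[\beta_0,\beta_1]$, let $\mathcal P(\beta)$ consist of the distributions satisfying the following conditions.

**(A1)** $1/\Lambda\le p_j\le\Lambda$ for all $j$.

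**(A2)** Each pair of classes is contested or separated. For a *contested* pair, $\gamma_{ij}$ is $\beta$-smooth and $\mathrm{vol}\{0<|\gamma_{ij}|\le t\}\le\Lambda t^\alpha$ for all $t>0$. For a *separated* pair, $\gamma_{ij}$ is $\beta_0$-smooth and $|\gamma_{ij}|\ge1/\Lambda$.

These families decrease as $\beta$ increases. We write $\Delta_n(\beta)$ for the supremum of the regret of a given classifier over $\mathcal P(\beta)$. For $J=2$ this is essentially the strong density model of Audibert and Tsybakov [2], in which no smoothness is asked of the marginal density. The standard rate in that model is $n^{-\rho^*(\beta)}$, where

$$\rho^*(\beta)=\frac{(1+\alpha)\beta}{2\beta+d}.$$

Below, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and upper bounds are for large $n$.

A *window* is a dyadic cube $Q$ whose side $h$ satisfies $nh^d\ge\log n$. Its noise level is $s_h=\{\log n/(nh^d)\}^{1/2}$. Let $\hat q_{j,Q}$ minimize

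$$\frac1{nh^d}\sum_{i:\,\mathbf X_i\in Q,\ C_i=j}\exp\{-q(\mathbf X_i)\}+\frac1{h^d}\int_Qq \tag{2}$$

over $q\in\Pi$ with $\sup_Q|q|\le B_0$, where the constant $B_0$ is specified in the Appendix. For polynomials of degree zero, $\exp(\hat q_{j,Q})$ is the box estimate of $p_j$, truncated to $[e^{-B_0},e^{B_0}]$. In general it is related to the locally parametric estimates of [12]. We use (2) because any roughness common to two classes cancels when their estimates are subtracted.

*Lemma 1:* Under (A1), there is a constant $C_1\ge\log\Lambda$ such that, with probability at least $1-n^{-2}$,

$$|\hat q_{i,Q}(\mathbf x)-\hat q_{j,Q}(\mathbf x)-\gamma_{ij}(\mathbf x)|\le C_1\{s_h+e(\gamma_{ij},Q)\}$$

for all windows $Q$, all $\mathbf x\in Q$ and all $i,j$.

To compare Classes $i$ and $j$ at $\mathbf x$, examine the windows containing $\mathbf x$ in increasing order. Stop at the first one for which

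$$|\hat q_{i,Q}(\mathbf x)-\hat q_{j,Q}(\mathbf x)|>2C_1s_h,$$

and give a vote to the class with the larger estimate. If no window qualifies, vote for the smaller index. The *pairwise rule* reports a class with the most votes. It follows the design of [8], but it takes the first significant bandwidth, in the manner of [3] and [14], rather than the most significant one. It does not use $\beta$ or $\alpha$.

Let $\varepsilon_{ij}(\mathbf x)$ be the smallest $s_h$ among windows $Q\ni\mathbf x$ with $e(\gamma_{ij},Q)\le s_h$, and let it be 1 if there is no such window.

*Theorem 1:* Under (A1), the regret of the pairwise rule is at most

$$C\sum_{i<j}\int|\gamma_{ij}|\,1\{|\gamma_{ij}|\le4C_1\varepsilon_{ij}\}\,d\mathbf x+Cn^{-2}.$$

In particular, $\Delta_n(\beta)\le C(\log n/n)^{\rho^*(\beta)}$ simultaneously for all $\beta\in[\beta_0,\beta_1]$.

This bound is of a familiar type. It serves as the benchmark for what follows.

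## III. Results for Separately Trained Classifiers

### A. A Lower Bound for Arbitrary Scores

Suppose that, near $\mathbf x$, the log density of Class 2 is a broad level plus a narrow bump. If the classifier is to exploit smooth log odds, a slight rise in the level must raise the score of Class 2. A fall in the bump of twice that size may be statistically invisible, because few observations lie under the bump. After many alternations of these two moves the score has risen, while the density at $\mathbf x$ has fallen appreciably. If the classifier is also to handle rough log odds, the score must have fallen. So the two requirements ask the scores to increase around a cycle. The following theorem measures the cost of breaking that cycle.

*Theorem 2:* Suppose that

$$\alpha=1,\qquad\text{or}\qquad 0\le\alpha<1\ \text{ and }\ \alpha\beta_1\le1, \tag{3}$$

and that $\Lambda$ exceeds a constant depending on $d,J,\alpha,\beta_0,\beta_1$. There are $c,w_0>0$ such that, for every $n$, every separately trained classifier, every $\beta\in[\beta_0,\beta_1]$ and every $w\in(0,w_0]$,

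$$\frac{\Delta_n(\beta)}{w^{1+\alpha}}+\frac{w\,\Delta_n(\beta_1)}{s^{2+\alpha}}\ \ge\ c,\qquad s=\min\{w,\,(nw^{d/\beta})^{-1/2}\}. \tag{4}$$

Taking $w$ to be a large multiple of $n^{-\beta/(2\beta+d)}$ gives

$$\Delta_n(\beta)=O(n^{-\rho^*(\beta)})\quad\Longrightarrow\quad\liminf_{n\to\infty}\ n^{\rho^*(\beta)}\Delta_n(\beta_1)>0 .$$

Thus *a separately trained classifier that attains the standard rate at one smoothness level gains nothing in rate from any additional smoothness of the log odds.* The distributions responsible for this have class densities that are Hölder of order $\beta$. When $J\ge3$ they have a uniform marginal density. If also $\alpha=1$, those used for $\Delta_n(\beta_1)$ have exactly linear log odds between the two leading classes.

### B. The Attainable Rates

The tradeoff in (4) can be achieved up to logarithmic factors. Fix a target exponent $r\in(0,(1+\alpha)/2)$ and put $w_h=n^rs_h^{2+\alpha}$. Keep the dyadic sides $h$ for which $s_h\le w_h\le1$. With $U$ uniform on $[0,1]$, Class $j$ computes the integers

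$$\lfloor\hat q_{j,Q}(\mathbf x)/w_h+U\rfloor \tag{5}$$

for the windows $Q\ni\mathbf x$ of these sides, and lists them from the smallest window to the largest. The lists are compared lexicographically. Their entries lie in a known finite range, so the rank of a list is a real score, and this classifier is trained class by class.

Rounding on a common random grid is a standard device (see, e.g., [13]). Here it makes two close estimates tie with high probability, so that the decision passes to a larger window without either class seeing the other. Define

$$\Psi_r(\beta)=\min\left\{r,\ \frac{(1+\alpha)\beta\,(2+\alpha-2r)}{2\beta+(2+\alpha)d}\right\}.$$

*Theorem 3:* This classifier satisfies $\Delta_n(\beta)\le C(\log n)^3n^{-\Psi_r(\beta)}$ simultaneously for all $\beta\in[\beta_0,\beta_1]$.

For $r=\rho^*(\beta)$ we have $\Psi_r(\beta)=\rho^*(\beta)$. So separate training is no obstacle when $\beta$ is known, however rough the individual densities are.

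For a sequence of classifiers, let $\rho(\beta)=\liminf_n\{-\log\Delta_n(\beta)/\log n\}$. Theorems 2 and 3 give a complete description of these exponents.

*Corollary 1:* Assume the conditions of Theorem 2. Every sequence of separately trained classifiers satisfies

$$r:=\rho(\beta_1)\le\rho^*(\beta_1),\qquad \rho(\beta)\le\Psi_r(\beta)\quad(\beta_0\le\beta\le\beta_1).$$

Conversely, for every $r\in(0,\rho^*(\beta_1)]$, some class-by-class sequence has $\rho=\Psi_r$. In particular, no separately trained sequence has $\rho(\beta)=\rho^*(\beta)$ at two distinct values of $\beta$.

It follows that, for $J\ge3$, one-versus-rest training attains no exponents beyond those of class-by-class training. Table I gives some values.

TABLE I
EXPONENTS $(\rho(1),\rho(2))$ FOR $\alpha=1$, $\beta_0=1$ AND $\beta_1=2$

| | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|
| Guaranteed by the pairwise rule | (2/3, 4/5) | (1/2, 2/3) | (1/3, 1/2) |
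| Best separate training with $\rho(1)=\rho^*(1)$ | (2/3, 2/3) | (1/2, 1/2) | (1/3, 1/3) |
| Best separate training with $\rho(2)=\rho^*(2)$ | (14/25, 4/5) | (5/12, 2/3) | (2/7, 1/2) |

## IV. More on Joint Tuning

In practice the scores often share a few parameters, chosen by cross validation of the final error rate. Such a rule is not separately trained, and one well-chosen common bandwidth suffices for $\mathcal P(\beta)$. But if the smoothness changes from place to place, as envisaged in [8], a limited amount of joint tuning is not enough.

Say that a one-versus-rest classifier has *reach* $t$ if $S_j(\mathbf x)$ uses the indicators $1\{C_i=j\}$ only for $\|\mathbf X_i-\mathbf x\|\le t$. It may use all the vectors $\mathbf X_i$. A *$B$-bit tuned rule* selects one member of a fixed list of $2^B$ such classifiers, in any way, from the full labeled sample. This allows a common local bandwidth computed from the unlabeled vectors, as in [5], together with any shared parameters that can be written in $B$ bits.

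*Theorem 4:* Let $J\ge3$ and let $\Lambda$ be sufficiently large. For every $\zeta>0$ there are $\kappa,\rho>0$ and families $\mathcal Q_n$ of distributions satisfying (A1) with the following properties for large $n$.

1. The pairwise rule has regret at most $n^{-\rho}$ throughout $\mathcal Q_n$.
2. Every $B$-bit tuned rule with reach $n^{-\zeta}$ and $B\le n^\kappa$ has regret at least $n^{-\rho+\kappa}$ at some member of $\mathcal Q_n$.

## V. Concluding Remarks

The claim that classification needs its own method of adaptive smoothing holds in a strong form. In the model studied here, no improvement of density estimators, and for $J\ge3$ no improvement of one-versus-rest learners, can replace a comparison of the competing classes during training. Corollary 1 gives the exact loss in the exponent.

These are worst-case results, and they do not contradict good performance of separate training on particular data sets. The lower bounds do not cover the combined method of [8], which consults all the labels afresh at each query point. We have not determined the exact logarithmic factors, whether the shared seed is needed in Theorem 3, or whether the restriction on reach can be removed from Theorem 4.

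## Appendix

### A. Proofs of the Upper Bounds

*Proof of Lemma 1:* Rescale $Q$ to the unit cube. All norms on $\Pi$ are equivalent, and we use the $L^2$ norm unless stated otherwise. For $1/L\le p\le L$, put

$$\Phi_p(q)=\int(pe^{-q}+q).$$

The integrand is at least $|q|-C_L$, and $\Phi_p(0)\le L$. Also, $\Phi_p$ is strongly convex on bounded subsets of $\Pi$, uniformly in such $p$. It therefore has a unique minimizer $q[p]$, whose supremum norm is bounded in terms of $L$. Let $B_0$ be this bound for $L=\Lambda$.

Let $\hat\Phi$ be the function (2), which has mean $\Phi_{p_j}$. Each coordinate of $\nabla\hat\Phi(q)-\nabla\Phi_{p_j}(q)$ is a centered sum of independent terms bounded by $C/(nh^d)$, with total variance at most $C/(nh^d)$. On the feasible set the gradients are $Cn$-Lipschitz, and there are at most $2n$ windows. Bernstein's inequality on a net of mesh $n^{-2}$ shows that, with probability at least $1-n^{-2}$,

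$$\sup_q\|\nabla\hat\Phi(q)-\nabla\Phi_{p_j}(q)\|\le Cs_h\quad\text{for all }j\text{ and }Q.$$

Write $\hat q=\hat q_{j,Q}$ and $q^\circ=q[p_j]$. We have $\nabla\Phi_{p_j}(q^\circ)=0$ and $\langle\nabla\hat\Phi(\hat q),\hat q-q^\circ\rangle\le0$. Hence

$$c\|\hat q-q^\circ\|^2\le\langle\nabla\Phi_{p_j}(\hat q)-\nabla\hat\Phi(\hat q),\ \hat q-q^\circ\rangle, \tag{6}$$

and $\|\hat q-q^\circ\|\le Cs_h$.

Let $g\in\Pi$ attain $e(\gamma_{ij},Q)$. Since $|\gamma_{ij}|\le2\log\Lambda$, we have $|g|\le4\log\Lambda$. Put $\tilde p=p_je^g$. The identity $\Phi_{\tilde p}(q+g)=\Phi_{p_j}(q)+\int g$ gives $q[\tilde p]=q[p_j]+g$. Moreover, $|p_i-\tilde p|\le Ce(\gamma_{ij},Q)$, so the argument of (6) gives $\|q[p_i]-q[\tilde p]\|\le Ce(\gamma_{ij},Q)$. The triangle inequality completes the proof. ∎

*Proof of Theorem 1:* Work on the event of Lemma 1, and suppose that $|\gamma_{ij}(\mathbf x)|>4C_1\varepsilon_{ij}(\mathbf x)$. Then $\varepsilon_{ij}(\mathbf x)<1$, so it is attained at a window $Q$. On $Q$, and on every smaller window containing $\mathbf x$, the estimation error is at most $2C_1s_h$. The comparison therefore stops no later than $Q$, and it stops with the correct sign.

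Let $k$ be the reported class and $i\ne k$ a Bayes class. Either $k$ beats $i$, or $k$ beats a class that beats $i$, for otherwise $i$ would have more votes than $k$. So $p_i-p_k$ is at most the sum of $|p_j-p_l|$ over the wrongly decided pairs. Since $|p_j-p_l|\le\Lambda|\gamma_{jl}|$, the first claim follows.

If $\gamma_{ij}$ is $\beta$-smooth, then $\varepsilon_{ij}\le C(\log n/n)^{\beta/(2\beta+d)}$. Separated pairs thus contribute nothing to the sum for large $n$, and the margin condition gives the stated bound for contested pairs. ∎

*Proof of Theorem 3:* The retained sides form a run of $O(\log n)$ consecutive dyadic values. Along this run $w_h$ decreases from order 1 to order $n^{-r/(1+\alpha)}$, and both $h$ and $s_h$ are at most $n^{-c}$. The reported class outranks the Bayes class or equals it, so it suffices to bound the cost of ordering each pair wrongly. Work on the event of Lemma 1.

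For a separated pair, all the estimation errors tend to zero. No entry of (5) gives the wrong order, and the last entry gives the right one.

For a contested pair, the estimation error at side $h$ is at most $e_h=C(s_h+h^\beta)$. Let $h_*$ be the largest retained side with $h^\beta\le w_h$. It exists for large $n$. Put $W=w_{h_*}$, and note that $e_{h_*}\le CW$. Points with $|\gamma_{ij}|\le W+e_{h_*}$ contribute at most $CW^{1+\alpha}$.

At any other point, the entries at side $h_*$ differ in the correct direction. An error then requires the entries at some $h<h_*$ to differ in the wrong direction. This forces both $|\gamma_{ij}(\mathbf x)|$ and $|\hat q_{i,Q}(\mathbf x)-\hat q_{j,Q}(\mathbf x)|$ to be at most $e_h$. Given the data, the entries then differ with probability at most $e_h/w_h$. By the margin condition, these points contribute at most

$$C\sum_{h<h_*}\frac{e_h^{2+\alpha}}{w_h}\le C\sum_{h<h_*}\{n^{-r}+h^{\beta(1+\alpha)}\}\le Cn^{-r}\log n+CW^{1+\alpha}.$$

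If $h_*$ is the last retained side, then $W^{1+\alpha}\le Cn^{-r}$. Otherwise $(2h_*)^\beta>w_{2h_*}\ge cW$, and so

$$W\le Cn^r\left(\frac{\log n}{nW^{d/\beta}}\right)^{(2+\alpha)/2}.$$

This gives $W\le C(\log n)^{3/2}n^{-a_0}$, where

$$a_0=\frac{\beta(2+\alpha-2r)}{2\beta+(2+\alpha)d}. \tag{7}$$

Since $\Psi_r(\beta)=\min\{r,(1+\alpha)a_0\}$, the theorem follows. ∎

### B. The Cycle Construction

Fix $\beta\in[\beta_0,\beta_1]$ and a small $w>0$. Let $1/h$ be the largest odd integer not exceeding $w^{-1/\beta}$, so that $w^{1/\beta}\le h\le3w^{1/\beta}$. Let $M$ be a positive integer such that

$$\sigma=w/M\quad\text{satisfies}\quad nh^d\sigma^2\le c_1, \tag{8}$$

where the small constant $c_1$ is fixed in Lemma 2.

Divide $[0,1]^d$ into cells of side $h$. In cell $k$ place a rescaled copy $\psi_k$ of one $C^\infty$ bump. The bump takes values in $[0,1]$, is supported inside the cell, and equals 1 on the concentric cube of side $h/2$. For a number $a$ and a vector $b$ with coordinates in $[-4w,4w)$, put

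$$\lambda_{a,b}=a+\sum_kb_k\psi_k .$$

Write $u=x_d-1/2$. For $|v|\le w^\alpha/8$, let

$$G_v(\mathbf x)=\tau\,\mathrm{sign}(u-v)\,|u-v|^{1/\alpha},$$

where $\tau\le1/20$ is a small constant. When $\alpha=0$, let $G_v=0$.

An *instance* is a pair of functions $(\lambda_1,\lambda_2)$ of one of two kinds.

- The *smooth instance* $\mathsf S_v(a,b,\pm)$ has $\lambda_2=\lambda_{a,b}$ and $\lambda_1=\lambda_2+G_v\pm\sigma$. Let $E_{\mathsf S_v}$ denote the average over independent uniform choices of $a\in[0,4w]$, $b$ and the sign.
- For the *rough instance* $\mathsf R(a,b,\xi,\pm)$, let $b'_k=b_k+4w$ if $b_k<0$, and $b'_k=b_k-4w$ otherwise. Put $\lambda^+=\lambda_{a+2w,b}$ and $\lambda^-=\lambda_{a,b'}$. Then $\lambda_2=\lambda^\pm$ and $\lambda_1=(\lambda^++\lambda^-)/2+G_0+\xi$. Let $E_{\mathsf R}$ denote the average over independent uniform choices of $a\in[0,2w]$, $b$, $\xi\in[-w/4,w/4]$ and the sign.

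In a rough instance,

$$\lambda_1-\lambda_2=G_0+\xi\pm D,\qquad D=-w+\tfrac12\sum_k(b'_k-b_k)\psi_k,\qquad|D|\le3w. \tag{9}$$

For small $w$, all instances have $|\lambda_j|\le0.1$. Each instance defines a distribution as follows.

*Case $J\ge3$.* The vector $\mathbf X$ is uniform, $p_j=0.4e^{\lambda_j}$ for $j=1,2$, and the other classes share $1-p_1-p_2$ equally. Thus $p_1,p_2\in[0.35,0.45]$, and the other classes have total posterior probability in $[0.1,0.3]$. Put $Z=(\mathbf X_1,\ldots,\mathbf X_n,U)$.

*Case $J=2$.* Fix a smooth function $\chi\ge0$, not identically zero, supported in $\{x_d\ge3/4\}$. Put $p_j=\frac12\exp\{\lambda_j+\theta(\lambda_j)\chi\}$, where the number $\theta(\lambda_j)$ makes $\int p_j=1/2$. The map $\theta\mapsto\int e^{\lambda_j+\theta\chi}$ has derivative bounded below on $[-1,1]$. So, for small $\tau$ and $w$, this number exists and is $O(|\int e^{\lambda_j}-1|)$. Put $Z=(C_1,\ldots,C_n,U)$.

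In both cases the law of $Z$ is the same for all instances. Given $Z=z$, the law of $S_j(\mathbf x)$ depends on the instance only through $\lambda_j$, for $j=1,2$. The Bayes class is 1 or 2, and an error at $\mathbf x$ costs at least $c|\gamma_{12}(\mathbf x)|$.

Fix $\mathbf x$ and $z$. Let $\mathrm{err}$ denote the conditional probability of not reporting a Bayes class. Call $m$ a *near-median* of a score if the conditional probabilities that the score is at most $m$ and at least $m$ are both at least $21/44$. Call $z$ *regular for cell $k$* if $J=2$, or if the cell contains at most $2\cdot5^dnh^d$ of the vectors $\mathbf X_i$.

*Lemma 2:* For a separately trained classifier, the following hold.

1. Suppose that $\mathrm{err}<1/44$, and let $m_j$ be a near-median of $S_j(\mathbf x)$. If $\gamma_{12}(\mathbf x)>0$, then $m_1\ge m_2$. If $\gamma_{12}(\mathbf x)<0$, then $m_1<m_2$.
2. Suppose that $z$ is regular for cell $k$ and that $c_1$ is small enough. If two values of $\lambda_2$ differ by $4\sigma\psi_k$, then a median of $S_2(\mathbf x)$ under either one is a near-median under the other.

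*Proof:* When $J=2$, the two scores are conditionally independent. When $J\ge3$, the pairs $(1\{C_i=1\},1\{C_i=2\})$ are conditionally independent over $i$. Each pair has maximal correlation

$$\left[\frac{p_1p_2}{(1-p_1)(1-p_2)}\right]^{1/2}\le\frac9{11}.$$

For independent pairs, the maximal correlation between the two vectors equals the largest maximal correlation of a single pair [20]. So, in both cases, if $A_j$ is an event determined by $S_j(\mathbf x)$ with probability at least $21/44$, then

$$P(A_1\cap A_2\mid z)\ge\left(\frac{21}{44}\right)^2-\frac9{44}>\frac1{44}.$$

If $m_1<m_2$, Class 1 is not reported on the event $\{S_1\le m_1,\ S_2\ge m_2\}$. If $m_1\ge m_2$, Class 2 is not reported on the event $\{S_1\ge m_1,\ S_2\le m_2\}$. This proves part 1.

For part 2, we bound the Kullback–Leibler divergence between the two conditional laws of the input of $S_2$. When $J\ge3$, at most $Cnh^d$ Bernoulli parameters change, each by $O(\sigma)$ and within $[0.35,0.45]$. When $J=2$, the number $\theta$ changes by $O(\sigma h^d)$, so the logarithm of the ratio of the two class densities has squared $L^2$ norm $O(\sigma^2h^d)$. These densities are bounded above and below. In both cases the divergence is at most $Cnh^d\sigma^2$. By (8) and Pinsker's inequality, the total variation distance is at most $1/44$ for small $c_1$. ∎

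The use of medians to exclude a cycle is familiar from nontransitive dice, where the winning probabilities around a cycle of independent variables cannot all exceed $3/4$ [18]. The next lemma is the main step.

*Lemma 3:* Suppose that $\psi_k(\mathbf x)=1$, $|G_0(\mathbf x)|\le w/4$ and $|G_v(\mathbf x)|\le\sigma/2$, and that $\chi(\mathbf x)=0$ if $J=2$. If $z$ is regular for cell $k$, then

$$E_{\mathsf R}\big[\mathrm{err}\cdot1\{|\gamma_{12}(\mathbf x)|\ge w/2\}\big]+M\,E_{\mathsf S_v}[\mathrm{err}]\ \ge\ c_2:=\frac1{1408}.$$

*Proof:* Let $\mu(a,b)$ be the smallest median of $S_2(\mathbf x)$ when $\lambda_2=\lambda_{a,b}$. Fix $a\in[0,2w]$, $\xi$, and a vector $b$ with $b_k<0$. For $0\le l\le M$, put $a_l=a+2\sigma l$, and let $b^{(l)}$ be $b'$ with its $k$th coordinate replaced by $b_k+4w-4\sigma l$. Then $b^{(0)}=b'$. Write $b^*=b^{(M)}$. The map $b\mapsto b^*$ is a measure-preserving involution of $\{b:b_k<0\}$.

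Let $\mathcal L(b)$ be the list consisting of the two instances $\mathsf R(a,b,\xi,\pm)$ and the $2M$ instances

$$\mathsf S_v(a_l,b^{(l)},+),\qquad\mathsf S_v(a_{l+1},b^{(l)},-),\qquad0\le l<M.$$

Suppose that every instance in this list has $\mathrm{err}<1/44$.

The two rough instances have the same $\lambda_1$. Since $D(\mathbf x)=w$, their log odds at $\mathbf x$ are at least $w/2$ and at most $-w/2$, respectively. Applying part 1 of Lemma 2 to both, with a common median of $S_1(\mathbf x)$, gives

$$\mu(a+2w,b)<\mu(a,b').$$

For each $l$, the two smooth instances also have the same $\lambda_1$, and their log odds at $\mathbf x$ are positive and negative, respectively. By part 2 of Lemma 2, $\mu(a_{l+1},b^{(l+1)})$ is a near-median of $S_2(\mathbf x)$ in the second of them. Hence

$$\mu(a_l,b^{(l)})<\mu(a_{l+1},b^{(l+1)}).$$

Together these inequalities give $\mu(a+2w,b)<\mu(a+2w,b^*)$. This cannot hold for both $b$ and $b^*$. So the errors in $\mathcal L(b)$ and $\mathcal L(b^*)$ add up to at least $1/44$.

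Now draw $a$, $\xi$ and $b$ uniformly, subject to $b_k<0$. The expected sum of the errors in $\mathcal L(b)$ is at least $1/88$. The parameters of each rough instance in the list have density at most 4 with respect to the law defining $E_{\mathsf R}$. Those of each smooth instance have density at most 8 with respect to the law defining $E_{\mathsf S_v}$, with a factor of 2 each for the level, the $k$th coordinate and the sign. The left side of the claimed inequality is therefore at least $1/(88\cdot16)$. ∎

### C. Proofs of the Lower Bounds

*Proof of Theorem 2:* Take the smallest $M$ satisfying (8). Then $\sigma\ge cs$. We first check that the instances belong to the required families. Condition (A1) is clear.

By (3), $G_v$ has bounded Hölder norm of order $\beta_1$. Since $w\le h^\beta$, the functions $\lambda_{a,b}$ have bounded Hölder norm of order $\beta$. So, for large $\Lambda$, the function $\gamma_{12}$ is $\beta_1$-smooth in smooth instances and $\beta$-smooth in rough ones. When $J\ge3$, the pairs $(1,j)$ and $(2,j)$ with $j\ge3$ are separated, and the remaining pairs other than $(1,2)$ have log odds zero.

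The margin condition is vacuous if $\alpha=0$, so let $\alpha>0$. The inverse of $u\mapsto G_v$ is Hölder of order $\alpha$. Hence $\mathrm{vol}\{|G_v\pm\sigma|\le t\}\le Ct^\alpha$, as required for smooth instances.

For a rough instance and $t\ge w$, (9) gives

$$\mathrm{vol}\{|\lambda_1-\lambda_2|\le t\}\le\mathrm{vol}\{|G_0|\le5t\}\le Ct^\alpha.$$

For $t<w$, let $\nu$ be the image of Lebesgue measure on $\{|G_0|\le5w\}$ under $-(G_0\pm D)$. Its total mass is at most $Cw^\alpha$, and the volume in question is $\nu[\xi-t,\xi+t]$. By the weak type $(1,1)$ inequality for the Hardy–Littlewood maximal function, the probability over $\xi$ that

$$\sup_{t>0}\ \nu[\xi-t,\xi+t]/t>Aw^{\alpha-1}$$

is at most $C/A$. Otherwise the volume is at most $Atw^{\alpha-1}\le At^\alpha$. Choose the constant $A$ so that $C/A\le c_2/4$.

When $J=2$, the log odds also contain a multiple of $\chi$. Since $\int G_0=0$ and $|v|\le w^\alpha$, its coefficient is $O(\tau^2+w^\alpha)$. On the support of $\chi$ we have $G_v\ge8^{-1/\alpha}\tau$. Taking first $\tau$ and then $w_0$ small keeps $\gamma_{12}$ bounded away from zero there, so the margin condition is preserved.

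Thus, for large $\Lambda$, all smooth instances lie in $\mathcal P(\beta_1)$. The rough instances lie in $\mathcal P(\beta)$, except for a set of probability at most $c_2/4$.

Let $T$ be the set of points with $|u|\le w^\alpha/8$ at which some $\psi_k$ equals 1. Since $1/h$ is odd, the hyperplane $u=0$ bisects a layer of cells, and $\mathrm{vol}(T)\ge cw^\alpha$. Cover $T$ by at most $CM^\alpha$ slabs $\{|u-v|\le\sigma^\alpha\}$ with $|v|\le w^\alpha/8$.

Each $\mathbf x\in T$ meets the conditions of Lemma 3 with the $v$ of its slab. By Markov's inequality, $Z$ is regular for its cell with probability at least $1/2$. Average Lemma 3 over $Z$ and discard the exceptional rough instances. The left side is then still at least $c_2/4$.

Now integrate over $T$. In the first term each error costs at least $cw$, so that term integrates to at most $C\Delta_n(\beta)/w$. In a smooth instance with shift $v$, each error on the part of $T$ in the corresponding slab costs at least $c\sigma$. Therefore

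$$cw^\alpha\le\frac{C\Delta_n(\beta)}{w}+\frac{CM^{1+\alpha}\Delta_n(\beta_1)}{\sigma}.$$

Dividing by $w^\alpha$ and using $M=w/\sigma$ and $\sigma\ge cs$ gives (4). ∎

*Proof of Corollary 1:* Taking $\beta=\beta_1$ and $w=n^{-\beta_1/(2\beta_1+d)}$ in (4) gives $r\le\rho^*(\beta_1)$. Since the families are nested, $\rho(\beta)\le r$.

Suppose that $\rho(\beta)>(1+\alpha)a$ for some $a>a_0$, with $a_0$ as in (7). Take $w=n^{-a}$. The first term in (4) tends to zero. If $s=w$, the second term is no larger than the first. Otherwise it is at most

$$n^{-r-a+(2+\alpha)(1-ad/\beta)/2+o(1)},$$

which tends to zero because $a>a_0$. This contradicts (4), so $\rho\le\Psi_r$.

For the converse, Theorem 3 gives a sequence with $\rho\ge\Psi_r$, and $\Psi_r(\beta_1)=r$. Using the seed, replace its scores by constants with probability $n^{-r}$. This keeps $\rho\ge\Psi_r$ and forces $\rho(\beta_1)=r$, so equality follows from the first part.

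Finally, $\Psi_r(\beta)\ge\rho^*(\beta)$ holds only for $r=\rho^*(\beta)$, and $\rho^*$ is strictly increasing. ∎

*Proof of Theorem 4:* Use the construction with $\alpha=0$ and $\beta=\beta_0$. Write $\rho_i=\beta_i/(2\beta_i+d)$ for $i=0,1$. Take

$$M=\lceil n^\eta\rceil,\qquad w=c(M^2/n)^{\rho_0},$$

with $0<\eta<1/4$ and with $c$ so small that (8) holds. Divide the cube into dyadic *regions* of side $H\in[8n^{-\zeta},16n^{-\zeta})$.

Decreasing $\zeta$ only enlarges the set of competitors. We may therefore assume that $\zeta<1/(2\beta_1+d)$ and $\zeta\beta_1<\rho_0/2$. Then $w=o(H^{\beta_1})$ and $h=o(H)$. Choose $\eta$ so that $2\eta<\min\{d\zeta,\rho_1-\rho_0\}$.

In each region, independently, draw a random rough instance with probability $M^{-2}$ and a random smooth instance otherwise. Multiply its two functions by a rescaled smooth cutoff that is supported inside the region and equals 1 on the concentric cube of side $3H/4$. Sum over the regions, and define the $p_j$ as before. Let $\mathcal Q_n$ consist of the outcomes in which the proportion of rough regions is at most $2M^{-2}$.

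Within a rough region $\gamma_{12}$ has bounded Hölder norm of order $\beta_0$, and within a smooth region it has bounded Hölder norm of order $\beta_1$. The windows that balance bias and noise are smaller than a region. All other pairs are separated or have log odds zero. By Theorem 1, the regret of the pairwise rule on $\mathcal Q_n$ is at most

$$C\{M^{-2}n^{-\rho_0}+n^{-\rho_1}\}\log n\le Cn^{-\rho_0-2\eta}\log n. \tag{10}$$

For a region $R$, let $T_R$ be the set of points in its concentric cube of side $H/2$ at which some $\psi_k$ equals 1. For large $n$ these sets have total volume at least $5^{-d}$. For every $z$, the cells for which $z$ is not regular have total volume at most $5^{-d}/2$.

Fix $z$ and one classifier from the list, and put

$$V_R=\int_{T_R}\min\{|\gamma_{12}|,w\}\,1\{\text{the classifier errs}\}\,d\mathbf x .$$

On $T_R$ the classifier uses only labels from the part of $R$ where the cutoff equals 1. So the variables $V_R\in[0,wH^d]$ are conditionally independent, and the error probabilities on $T_R$ are those of the instance without the cutoff. Since $\sigma=w/M$, Lemma 3 gives

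$$\sum_RE(V_R\mid z)\ge c\,wM^{-2}.$$

By Chernoff's inequality, $\sum_RV_R$ falls below half of this bound with probability at most $\exp(-cM^{-2}H^{-d})$. A bound of the same form holds for the probability that the distribution lies outside $\mathcal Q_n$.

Let $\kappa<d\zeta-2\eta$, and take a union bound over the $2^B$ classifiers. With probability at least $1/2$, the distribution lies in $\mathcal Q_n$ and every classifier in the list has excess error at least $cwM^{-2}$. So, whichever one is selected, some member of $\mathcal Q_n$ gives regret at least

$$cwM^{-2}\ge c\,n^{-\rho_0-2\eta+2\eta\rho_0}.$$

In view of (10), the theorem holds with $\rho=\rho_0+2\eta-\eta\rho_0/2$ and any positive $\kappa<\min\{d\zeta-2\eta,\ \eta\rho_0\}$. ∎
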